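# The Price of a Model-Agnostic Loss for Individual Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

PairNet estimates individual treatment effects (ITE) with a *model-agnostic* loss: one objective is minimized, whichever model is being fitted. We determine what this property costs. We assume $n$ samples, uniform covariates on $[0,1]^d$ with $d\ge3$, bounded outcomes, strict overlap and a Lipschitz control outcome function. For models that contain the truth among at most $2^k$ candidates, $k\le n^{1-2/d}$, the minimax ITE risk is of order $(k/n^2)^{2/(d+2)}$. We show that a single loss serving all $k\le K$, for $K\le n^{1-2/d}$, must miss this rate by a polynomial factor. Among all weighted least-squares losses on pseudo-outcomes, the smallest factor is of order $K^{2d/(d+2)^2}$, and a pair loss with a caliper attains it. Among arbitrary losses, it is the square root, $K^{d/(d+2)^2}$, provided also that $K\le n^{4/(d+5)}$, which is automatic when $d=3$. A randomly rounded hierarchy of pair losses attains this factor.

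## 1. Introduction

Most methods for ITE estimation separate the objective from the model. They turn the observational data into a loss, and the user minimizes that loss over any class of effect functions. Meta-learners build the loss from pseudo-outcomes. PairNet (Nagalapatti et al., 2024) builds it from outcome differences between nearby treated and control units. Its authors bound the ITE risk by this loss, plus correction terms, when residuals are Lipschitz. They count independence from the model among its main advantages.

We ask how far such a loss can be improved while it remains model-agnostic. One could change the pairs, their weights or the embedding, return to pseudo-outcomes, or abandon least squares. Minimax theory does not settle the question, because a minimax estimator is designed with the model in hand. A loss has to rank all candidates before it learns which of them will compete.

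We call the worst ratio between a loss's risk and the minimax rate, over model sizes $2^k$ with $k\le K$, its *price*. Under the assumptions of Section 2, and for $K\le n^{1-2/d}$, our contributions are as follows.

1. **Pair losses are optimal among least-squares losses.** Every weighted pseudo-outcome loss is matched up to constants by one caliper pair loss, simultaneously at all these model sizes where its risk is below order $\log^{-2}n$. The best price in this family is of order $K^{2d/(d+2)^2}$.
2. **Every loss pays a polynomial price.** For $K\le n^{4/(d+5)}$, the price of any loss is at least of order $K^{d/(d+2)^2}$. The loss may be randomized, nonconvex or discontinuous. For a smaller polynomial range of $K$, the bound holds even if all candidates are 1-Lipschitz.
3. **The lower bound is attained.** A staircase of pair losses has price at most of order $K^{d/(d+2)^2}$. It therefore beats every least-squares loss by a polynomial factor.

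## 2. Problem Statement

We observe i.i.d. triples $(x_i,t_i,y_i)$, $i\le n$, with $t_i\in\{0,1\}$. The dataset $D$ also includes an independent random seed. We write
$$\mathbb E[Y\mid X,T]=\mu_0(X)+T\tau(X),\qquad \pi(x)=P(T=1\mid X=x).$$
Under consistency and unconfoundedness, $\tau$ is the treatment effect.

**Assumptions.** Fix $d\ge3$. A law is *admissible* if:

- **A1.** $X$ is uniform on $[0,1]^d$.
- **A2.** $1/4\le\pi\le3/4$, $|Y|\le1$ and $|\tau|\le1$.
- **A3.** $\mu_0$ is 1-Lipschitz in the sup norm.

No smoothness is assumed for $\pi$. Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $d$, and $n$ exceeds a threshold depending only on $d$.

A *candidate* is a measurable function $g:[0,1]^d\to[-1,1]$. Its **ITE risk** is $\|g-\tau\|^2=\int(g-\tau)^2$. A *model* is a finite set $\mathcal G$ of candidates.

**Definition 2.1.** A *model-agnostic loss* is any real function $\ell(g)=\ell(g;D)$ that is measurable in $D$. For an integer $k\ge1$, put
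$$R_\ell(k)=\sup\ \mathbb E\max_{\hat g\in\arg\min_{\mathcal G}\ell}\|\hat g-\tau\|^2 .$$
The supremum is over admissible laws and models with $\tau\in\mathcal G$ and $|\mathcal G|\le2^k$.

The benchmark lets the estimator know the model:
$$R^*(k)=\sup_{|\mathcal G|\le2^k}\ \inf_{\hat\tau}\ \sup_{\text{admissible},\ \tau\in\mathcal G}\mathbb E\|\hat\tau-\tau\|^2 .$$
Lemma 5.1 shows that $R^*(k)\asymp r(k):=(k/n^2)^{2/(d+2)}$ for $k\le n^{1-2/d}$. This is the range in which $r(k)$ is at least the ordinary regression rate $k/n$.

**Definition 2.2.** For an integer $1\le K\le n^{1-2/d}$,
$$\mathrm{Price}_K(\ell)=\max_{1\le k\le K}R_\ell(k)/r(k).$$
The loss may depend on $n$, $d$ and $K$.

**Definition 2.3.** A *least-squares loss* has the form
$$\ell(g)=\sum_{i=1}^n w_i\,(\tilde y_i-g(x_i))^2,$$
up to a term free of $g$. The weights $w_i\ge0$ and pseudo-outcomes $\tilde y_i$ are arbitrary measurable functions of the whole dataset.

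**Challenges.** An estimator that knows the model attains $r(k)$, so indistinguishability of data distributions cannot by itself give a growing price. An arbitrary loss also has no bias or variance to compute. The only structure it has is that its comparisons between candidates are transitive.

## 3. Related Work

### 3.1 Objectives that do not depend on the model

**Pseudo-outcomes.** Definition 2.3 covers the R-loss (Nie and Wager, 2021), the DR-loss (Kennedy, 2023) and each regression stage of the X-learner (Künzel et al., 2019), with any nuisance estimates. It also covers matched validation errors (Rolling and Yang, 2014; Gao et al., 2020).

**Pair losses.** Write PairNet's outcome heads as $\hat\mu_0$ and $\hat\mu_0+g$. If $\hat\mu_0$ is fitted first, its objective is a least-squares loss in $g$, for any embedding, temperature and trimming rule. If $\hat\mu_0$ is trained jointly over a fixed class, minimizing it out gives a loss as in Definition 2.1.

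**Suboptimality of minimization.** Particular minimum contrast estimators are known to miss minimax rates (Birgé and Massart, 1993), and estimators built from tests are a classical alternative (Birgé, 2006). Devroye et al. (2016) prove a related impossibility for mean estimators that must serve many confidence levels. Our lower bound instead concerns all losses that must serve many models. We know of no earlier bound of this kind for treatment effects.

### 3.2 Estimators designed for the model

Gao and Han (2020) obtain minimax rates for Hölder effects by discarding poor matches. Kennedy et al. (2024) and Hou and Li (2026) study pointwise rates with smooth nuisances, and Liu and Neykov (2026) study global rates. Our benchmark, Lemma 5.1, is a finite-model version of known arguments, and we do not claim it as a contribution. Structure-agnostic theory (Balakrishnan et al., 2023) concerns a different restriction, namely ignorance of the structure of the nuisances.

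**Borrowed tools.** Differencing within small cells, and mixtures that correlate the propensity with the outcome function, come from Robins et al. (2008, 2009). Random rounding is used for stability by Impagliazzo et al. (2022). Cycles of likely inequalities appear in the voting paradox (Usiskin, 1964). Our random models follow the covering argument of rate-distortion theory.

## 4. The Caliper and Staircase Pair Losses

A *scale* is a number $h=1/q$ with integer $q\ge n^{1/d}$. Put $m_h=n^2h^d\le n$. This is the order of the expected number of sample pairs within distance $h$.

**The caliper loss.** Draw $N_*\sim\mathrm{Poisson}(n/2)$ and keep the first $N_*$ observations, or none if $N_*>n$. Partition the cube into cells of side $h$. Each cell that holds exactly two kept units, one treated unit $i$ and one control $j$, contributes a pair. Define
$$\ell_h(g)=\frac1{m_h}\sum_{\text{pairs }(i,j)}\big(y_i-y_j-g(x_i)\big)^2 .$$
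This is PairNet's objective with $\hat\mu_0=0$ and a caliper in place of its pairing and trimming rules.

**Why one caliper is not enough.** We will see that $\ell_h$ has risk at most of order $h^2+k/m_h$. Small models favour a few very close pairs, while large models need many pairs. The next loss consults a wide caliper first and passes near-ties to narrower ones.

Put
$$h_0=n^{-2/(d+2)},\quad \rho=K^{d/(d+2)^2},\quad \Lambda=K^{1/(d+2)},\quad b_k=h_0\,\rho^{-1/d}k^{1/(d+2)} .$$
Substitution gives
$$\frac{k}{n^2b_k^d}=\Lambda b_k^2=\rho\, r(k),\qquad \frac{b_K^2}{\Lambda}=\rho\, r(1),\qquad b_K\le n^{-1/d}.\tag{1}$$

**Algorithm 1 (Staircase loss).**

1. List the numbers $h=2^{-j}$ in $(b_1/2,b_K]$ in decreasing order.
2. Draw an independent uniform offset $o_h\in[0,1]$ for each of them.
3. Assign to $g$ the vector with entries $\lfloor \ell_h(g)/(\Lambda h^2)+o_h\rfloor$.
4. Rank candidates lexicographically by this vector.

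For fixed $n$ the entries are bounded nonnegative integers. Reading them as digits in a large base gives a real-valued loss.

## 5. ITE Risk Bounds for Model-Agnostic Losses

**Lemma 5.1 (Benchmark).** *For every scale $h$ and every $k$, $R_{\ell_h}(k)\le C(h^2+k/m_h)$. For $k\le n^{1-2/d}$, $R^*(k)\asymp r(k)$.*

The proof is in Appendix A.3. Our first theorem says that no choice of weights or pseudo-outcomes improves on this trade-off.

**Theorem 5.2 (Least-squares losses).** *For every least-squares loss $\ell$ there is a scale $h$ such that*
$$R_\ell(k)\ge c\min\{h^2+k/m_h,\ \log^{-2}n\}\qquad\text{for all }k\le n^{1-2/d}.$$
*For every $K\le n^{1-2/d}$,*
$$\inf_{\ell\text{ least-squares}}\mathrm{Price}_K(\ell)\asymp K^{2d/(d+2)^2},$$
*and the caliper loss with $h\asymp\rho h_0$ attains this order.*

The proof is in Appendix A.4. We next drop every assumption on the form of the loss.

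**Theorem 5.3 (A dichotomy for every loss).** *There are constants $c_*,c,C$ with the following property. Let $h\le H$ be scales, let $L\ge1$ be an integer, and let $A\le1/4$. Suppose that*
$$Lh\le A,\qquad Lh^2\Big(nH^{d/2}+\frac{\sqrt{m_h}}{A}\Big)\le c.\tag{2}$$
*Then every model-agnostic loss satisfies at least one of the following.*

*(i) For some admissible law and some candidate $g$ with $\|g-\tau\|^2=c_*h^2$, we have $P\big(\ell(g)\le\ell(\tau)\big)>1/(8L)$.*

*(ii) $R_\ell(k)\ge cLh^2$ for every $k\ge C(1+Lm_hh^2)$.*

*All effects and candidates involved can be taken to be $(4A/H)$-Lipschitz.*

The proof is in Appendix A.5. It places a chain of $L+1$ candidates on one dataset. Each adjacent pair looks like a problem in which the earlier candidate is the truth, so a reliable loss increases along the chain. However, the data also have the law generated by the *last* candidate. A large random model then contains a distant candidate that the loss prefers to the truth.

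**Theorem 5.4 (The optimal price).** *Let $K\le n^{1-2/d}$.*

*(a) The staircase loss has $\mathrm{Price}_K\le CK^{d/(d+2)^2}$.*

*(b) If also $K\le n^{4/(d+5)}$, every model-agnostic loss has $\mathrm{Price}_K\ge cK^{d/(d+2)^2}$.*

*(c) If $C\le K\le n^{1/(d+2)^2}$, the bound in (b) holds even when only models of 1-Lipschitz candidates are allowed.*

The proof is in Appendix A.6. The staircase gains by misranking two candidates with a small but non-negligible probability. A loss that almost never does so is held to the caliper trade-off, on the following range.

**Corollary 5.5 (Reliable losses).** *Let $h\ge h_0$ be a scale. Suppose that $P(\ell(g)\le\ell(\tau))\le1/n$ for all admissible laws and all $g$ with $\|g-\tau\|^2=c_*h^2$. Then*
$$R_\ell(k)\ge c\,(h^2+k/m_h)\qquad\text{whenever }Cm_hh^2\le k\le\sqrt{m_h}.$$

The proof is in Appendix A.7.

### 5.1 Comparison with existing bounds

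The table gives the order of the best ratio to the minimax rate.

| Procedure | Best ratio | Range of $K$ | $d=3$, $K=\lfloor n^{1/3}\rfloor$ |
|---|---|---|---|
| Estimator that knows the model | $1$ | $K\le n^{1-2/d}$ | $1$ |
| Arbitrary loss | $K^{d/(d+2)^2}$ | also $K\le n^{4/(d+5)}$ | $n^{1/25}$ |
| Least-squares loss | $K^{2d/(d+2)^2}$ | $K\le n^{1-2/d}$ | $n^{2/25}$ |

**Remark.** Nagalapatti et al. support pair losses by comparing their upper bound with an upper bound for the factual loss. Theorem 5.2 gives a stronger form of support in our setting: a suitably trimmed pair loss meets a lower bound that holds for all weighted pseudo-outcome regressions.

**Remark.** Choosing $h\asymp r(k)^{1/2}$ removes the price entirely. It is thus enough to tell the loss the size of the model. Theorem 5.4 shows that no processing of the data can replace this information.

## 6. Conclusion

In the setting studied here, independence from the model has a polynomial cost. Caliper pair losses pay the least possible among least-squares objectives. General losses can halve the exponent, and for $K\le\min\{n^{1-2/d},n^{4/(d+5)}\}$ they can do no better. Any further gain in that range requires a procedure that looks at the model.

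## References

- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv preprint, 2023.
- Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- Birgé, L. and Massart, P. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
- Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
- Gao, Z. and Han, Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*, 2020.
- Gao, Z., Hastie, T., and Tibshirani, R. Assessment of heterogeneous treatment effect estimation accuracy via matching. arXiv:2003.03881, 2020.
- Hou, Y. and Li, Z. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
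- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.
- Kennedy, E. H. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.*, 2023.
- Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 2024.
- Künzel, S. R., Sekhon, J. S., Bickel, P. J., and Yu, B. Metalearners for estimating heterogeneous treatment effects using machine learning. *PNAS*, 2019.
- Liu, S. and Neykov, M. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
- Nagalapatti, L., Singhal, P., Ghosh, A., and Sarawagi, S. PairNet: Training with observed pairs to estimate individual treatment effect. *ICML*, 2024.
- Nie, X. and Wager, S. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 2021.
- Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
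- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
- Rolling, C. A. and Yang, Y. Model selection for estimating treatment effects. *J. R. Stat. Soc. B*, 2014.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Usiskin, Z. Max-min probabilities in the voting paradox. *Ann. Math. Statist.*, 1964.

# Appendix

## A. Theoretical Analysis

### A.1 Two elementary facts

We use $\mathrm{KL}\le\chi^2$, Pinsker's inequality and the following facts.

**(F1)** *A linear combination of independent signs, each with mean in $[-1/2,1/2]$, is at least its mean with probability at least $1/12$. The same holds with "at most its mean".*

To see this, let $S$ be the centered sum and assume $S\not\equiv0$. A sign with mean $\mu$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$, so $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives $(\mathbb E|S|)^2\ge\mathbb ES^2/3$. Since $\mathbb ES_+=\mathbb E|S|/2$, Cauchy–Schwarz gives $P(S>0)\ge1/12$. The same argument applies to $-S$.

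**(F2)** *For laws $P,Q$ and any event $E$, $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$.*

This is data processing applied to the indicator of $E$.

### A.2 The hard instances

Fix scales $h\le H$ and write $m=m_h$. Divide the cube into $J=H^{-d}\ge n$ *blocks* of side $H$. When $H=h$ we have $n^2/J=m$.

**Effects.** Let $\psi(x)\in[0,1]$ be $2/H$ times the distance from $x$ to the boundary of its block. For $\theta\in\mathbb R^J$, let $g_\theta=\theta_j\psi$ on block $j$. This function is $(2\|\theta\|_\infty/H)$-Lipschitz, and
$$\|g_\theta\|^2=\frac{c_\psi}{J}\sum_j\theta_j^2,$$
where $c_\psi>0$ depends only on $d$.

**Propensity.** Let $\varphi(u)=\cos(\pi u/2)\mathbf 1\{|u|<1\}$, so that $\sum_{v\in\mathbb Z}\varphi(u-v)^2=1$. With independent fair signs $\omega_{j,v}$, define on block $j$
$$W(x)=\sum_{v\in\mathbb Z^d}\omega_{j,v}\prod_{a=1}^d\varphi(x_a/h-v_a).$$
Then $\mathbb EW(x)=0$, $\mathbb EW(x)^2=1$ and $|W|\le2^{d/2}$. The field is $(C/h)$-Lipschitz within blocks and independent across blocks. Moreover, $W(x)$ is independent of the collection of values at distance at least $2h$ from $x$.

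Put $\eta=2^{-d/2-1}$. Take the propensity to be $(1+\eta W)/2\in[1/4,3/4]$, and let $\Gamma=(1+W/\eta)/2$.

**Outcomes.** For $\xi\in\{-1,0,1\}^J$, take
$$\mu_0=\varepsilon\, g_\xi\,\Gamma,\qquad \varepsilon=\gamma h .$$
This function vanishes on block boundaries and is $(C\varepsilon/h)$-Lipschitz within blocks. We fix $\gamma\le1$, depending only on $d$, so that $\mu_0$ is 1-Lipschitz and $|\mu_0|\le1/4$. We set $c_*=c_\psi\gamma^2$.

Given an effect $g$ with $|g|\le1/2$, let $Y\in\{-1,1\}$ have conditional mean $\mu_0+Tg$. Each realization of $W$ gives an admissible law. Let $P(g,\xi)$ be the law of $D$ averaged over $W$. An average of risks over $W$, or over other choices of law and model made before sampling, is a lower bound on the worst-case risk.

**Likelihoods.** Condition on the covariates and suppose the effect is of the form $g_\theta$. The blocks are then independent. Write $s_i=2t_i-1$, and let a subscript $i$ on a function denote its value at $x_i$. Consider a block with $N_j$ units, effect coefficient $\theta$ and $z=\varepsilon\xi_j$. Its treatments and outcomes have probability $4^{-N_j}F(\theta,z)$, where
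$$F(\theta,z)=\mathbb E_W\prod_i(1+\eta s_iW_i)\big\{1+y_i\psi_i(t_i\theta+z\Gamma_i)\big\}.$$
The key identity is
$$\mathbb E_W[(1+\eta s_iW_i)\Gamma_i]=t_i.\tag{3}$$
It says that, for a unit with no close neighbor, the baseline $z\psi\Gamma$ looks exactly like an additional effect $z\psi$.

Let $N_j'$ count the units of block $j$ that lie within $2h$ of another unit of that block.

**Lemma A.1.** *There is a constant $C_0\ge2$ such that, with $M_j=C_0^{N_j}\mathbf 1\{N_j\ge2\}$, for $|\theta|\le1/2$ and $z=\pm\varepsilon$,*
$$\left|\frac{F(\theta,\varepsilon)+F(\theta,-\varepsilon)}{2F(\theta,0)}-1\right|\le\varepsilon^2M_j,\tag{4}$$
$$\left|\frac{F(\theta-z,z)}{F(\theta,0)}-1-zS_j\right|\le\varepsilon^2M_j.\tag{5}$$
*Here $S_j$ does not depend on $z$, and $|S_j|\le CN_j'$. Furthermore,*
$$\mathbb EM_j^2\le Cn^2/J^2,\qquad \mathbb E(N_j')^2\le Cm/J.\tag{6}$$

**Proof.** Let $\tilde{\mathbb E}$ be expectation over $W$, reweighted in proportion to $\prod_i(1+\eta s_iW_i)$. Then
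$$\frac{F(\theta,z)}{F(\theta,0)}=\tilde{\mathbb E}\prod_i(1+ze_i),\qquad e_i=\frac{y_i\psi_i\Gamma_i}{1+y_i\psi_it_i\theta}.$$
The ratio in (5) has the same form, with $\Gamma_i-t_i$ in place of $\Gamma_i$. In both cases $|e_i|\le C$, so the terms of degree at least two in $z$ total at most $\varepsilon^2M_j$ in absolute value.

In (4) the linear terms cancel. In (5) take $S_j=\sum_i\tilde{\mathbb E}e_i$. A unit not counted by $N_j'$ has $\tilde{\mathbb E}\Gamma_i=t_i$, by independence and (3), so it contributes zero.

For (6), use $\mathbf 1\{N_j\ge2\}\le\binom{N_j}2$ and $n\le J$:
$$\mathbb EM_j^2\le\binom n2J^{-2}C_0^4\Big(1+\frac{C_0^2-1}{J}\Big)^{n-2}\le Cn^2/J^2 .$$
Finally, $(N_j')^2$ is at most $N_j$ times the number of ordered pairs of distinct units in the block within distance $2h$. Its expectation is therefore at most $n^2J^{-1}(4h)^d(2+n/J)$. ∎

### A.3 Proof of Lemma 5.1

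**Upper bound.** Let $c_1=1/512$. For $\tau\in\mathcal G$ and $|\mathcal G|\le2^k$, define
$$V_h=\max_{g\in\mathcal G}\big\{c_1\|g-\tau\|^2-\ell_h(g)+\ell_h(\tau)\big\}\ge0 .$$
We claim that
$$\mathbb EV_h^2\le C(h^2+k/m_h)^2.\tag{7}$$

The event $N_*>n$ has probability at most $e^{-n/6}$, and $V_h\le4c_1$ on it. Since $m_h\le n$, its contribution is absorbed in (7). It therefore suffices to treat an untruncated Poisson sample, in which the cells are independent.

Fix $g$ and put $f=g-\tau$. For a cell $B$, let $I_B$ indicate that it contributes a pair $(i,j)$, and let
$$Z_B=I_B\big\{f(x_i)^2-2f(x_i)(y_i-y_j-\tau(x_i))\big\}.$$
Then $\sum_BZ_B=m_h(\ell_h(g)-\ell_h(\tau))$ and $|Z_B|\le8I_B|f(x_i)|\le16$. Also $\sum_B\mathbb EI_B\le m_h$, and
$$Q:=\sum_B\mathbb E[I_Bf(x_i)^2]=e^{-nh^d/2}\frac{n^2}4\sum_B\int_Bf^2\pi\int_B(1-\pi)\ \ge\ 4c_1m_h\|f\|^2 .$$

By A3, the conditional mean of $y_i-y_j-\tau(x_i)$ is at most $h$ in absolute value. Hence
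$$\sum_B\mathbb EZ_B\ge Q/2-2m_hh^2,\qquad \sum_B\mathbb EZ_B^2\le64Q .$$
Take $\lambda=1/256$ and use $e^{-u}\le1-u+u^2$ for $|u|\le1$. This gives
$$\mathbb E\exp\Big(-\lambda\sum_BZ_B\Big)\le\exp\big(-\lambda Q/4+2\lambda m_hh^2\big).$$
Summing over $g$ yields $\mathbb Ee^{\lambda m_hV_h}\le2^ke^{2\lambda m_hh^2}$. Thus
$$P\big(V_h>2h^2+(k+u)/(\lambda m_h)\big)\le e^{-u}\qquad(u\ge0),$$
which proves (7).

Every minimizer of $\ell_h$ satisfies $c_1\|\hat g-\tau\|^2\le V_h$. This proves the first assertion. Taking $h\asymp r(k)^{1/2}\le n^{-1/d}$ gives $R^*(k)\le Cr(k)$.

**Lower bound.** Take $H=h$. Split the blocks into $k$ groups, each with between $J/(2k)$ and $2J/k$ blocks. For $v\in\{-1,1\}^k$, let $\xi$ equal $v_a$ on group $a$, and consider $P(-\varepsilon g_\xi,\xi)$.

By (5) and (6), the KL divergence from this law to the law with one coordinate of $v$ replaced by zero is at most $C\varepsilon^2m/k$. Choose $h\asymp r(k)^{1/2}$ with a small enough constant. Pinsker's inequality and the triangle inequality then put neighboring vertices within total variation $1/2$.

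Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator of $v$ has expected Hamming error at least $k/4$ at some vertex. Round $\hat\tau$ on each group to the nearer of its two possible effects. Each wrong sign implies a squared error of at least $c_\psi\varepsilon^2/(2k)$ on that group. Hence $R^*(k)\ge cr(k)$. ∎

### A.4 Proof of Theorem 5.2

We first show that, for every scale $h$,
$$R_\ell(1)\le c_*h^2/480\quad\Longrightarrow\quad R_\ell(k)\ge c\min\{k/m_h,\log^{-2}n\}\ \text{ for all }k.\tag{8}$$

Take $H=h$, and let $\xi$ be uniform on $\{-1,1\}^J$. Let $\mathbb Q$ be the average of $P(0,\xi)$. Write $j(i)$ for the block of unit $i$. Call the unit *lone* if $N_{j(i)}=1$, and *crowded* otherwise. Define
$$a=\sum_iw_i\psi_i^2,\qquad v_i=w_i\tilde y_i\psi_i,\qquad U=\sum_{\text{lone}}v_it_iy_i\psi_i,\qquad Z=\sum_{\text{crowded}}N_{j(i)}|v_i| .$$
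For any sign-valued function $\zeta$ and any $|u|\le1$,
$$\ell(u\psi\zeta)-\ell(0)=u^2a-2u\sum_iv_i\zeta(x_i).\tag{9}$$

From now on, $\zeta$ takes independent fair signs on the cells of a very fine grid. Let $\mathcal E$ be the event that

- no two units share a cell of this grid;
- $\max_jN_j\le\log n$;
- $\sum_{\text{crowded}}N_{j(i)}^2\le Cm$.

The first condition has probability as close to one as we wish. The second fails with probability at most $n/\lceil\log n\rceil!=o(1)$. The third is controlled by Markov's inequality and (6), since the sum is at most $\sum_jM_j^2$. So we may assume $\mathbb Q(\mathcal E)\ge0.9$.

**Step 1: the loss must ignore a spurious effect.** Use the law $P(0,\xi)$ and the model $\{0,\varepsilon g_\xi\}$. Given $D$, the signs $\xi_j$ are independent. In the block of a lone unit $i$, the mean is $\varepsilon t_iy_i\psi_i$, by (3). In any block, $|\log(F(0,\varepsilon)/F(0,-\varepsilon))|\le C\varepsilon N_j$. The absolute mean is thus at most $C_1\varepsilon N_j$ for a constant $C_1$, and this is at most $1/2$ on $\mathcal E$.

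It follows that $\sum_iv_i\xi_{j(i)}$ has conditional mean at least $\varepsilon(U-C_1Z)$. If $U-C_1Z\ge a/2$, then (F1) and (9) show that the wrong candidate is a minimizer with conditional probability at least $1/12$. Therefore
$$R_\ell(1)\ge\frac{c_*h^2}{12}\,\mathbb Q(\mathcal E,\ U-C_1Z\ge a/2).$$

**Step 2: the loss must follow a real effect.** Use the law $P(\varepsilon\psi\zeta,\xi)$ and the model $\{\varepsilon\psi\zeta,\ \varepsilon\psi\zeta/2\}$. On $\mathcal E$, the units have independent signs $\zeta(x_i)$, and averaging over these removes the effect. The law of $D$ thus agrees with $\mathbb Q$ on $\mathcal E$.

Condition on $D$, and also on $W$ and $\xi$ in the blocks with at least two units. The signs $\zeta(x_i)$ are then independent. Their means are $\varepsilon t_iy_i\psi_i$ for lone units and $\varepsilon t_iy_i\psi_i/(1+y_i\mu_0(x_i))$ for crowded units. So $\sum_iv_i\zeta(x_i)$ has conditional mean at most $\varepsilon(U+2Z)$.

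By (9), the wrong candidate is a minimizer when this sum is at most $3\varepsilon a/4$. Hence (F1) gives
$$R_\ell(1)\ge\frac{c_*h^2}{48}\,\mathbb Q(\mathcal E,\ U+2Z\le3a/4).$$

Under the hypothesis of (8), each of the two displayed events has probability at most $0.1$. Subtracting the two complementary inequalities eliminates $U$. With $c_2=1/(4C_1+8)$, we obtain
$$\mathbb Q(\mathcal E,\ Z>c_2a)\ge0.7.\tag{10}$$

**Step 3: a large model exploits the crowded units.** Let the true effect be zero and $D\sim\mathbb Q$. Put $\lambda^2=c\min\{k/m,\log^{-2}n\}$, with $c$ small. Form a model from $0$ and $2^k-1$ independent copies of $c_2\lambda\psi\zeta$, drawn independently of $D$.

Fix $D$ in the event (10). Tilt the sign at each crowded unit to have mean $\lambda N_{j(i)}\operatorname{sign}(v_i)\in[-1/2,1/2]$. The KL divergence from the tilted signs to fair signs is at most the sum of the squared means, hence at most $C\lambda^2m$.

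Under the tilt, (F1) gives $\sum_iv_i\zeta(x_i)\ge\lambda Z$ with probability at least $1/12$. By (F2), the same event has probability at least
$$2^{-12}e^{-12C\lambda^2m}\ge2^{-12-k}$$
under fair signs. On this event, (9) and $Z>c_2a$ give $\ell(c_2\lambda\psi\zeta)<\ell(0)$.

Some copy therefore beats the truth with probability at least $1-\exp(-2^{-13})$. Every copy has ITE risk $c_\psi c_2^2\lambda^2$. This proves (8).

**Choosing the scale.** Lemma 5.1 gives $R_\ell(1)>0$. If some scale satisfies the hypothesis of (8), take the smallest one. The next smaller scale is at least $h/2$, so $R_\ell(k)\ge R_\ell(1)\ge ch^2$. Combining this with (8) gives the first assertion.

If no scale satisfies the hypothesis, take the largest scale. Then again $R_\ell(k)\ge ch^2$, and $k/m_h\le Ch^2$ for $k\le n^{1-2/d}$.

**The price.** At $h=\rho h_0\le n^{-1/d}$,
$$h^2=\rho^2r(1),\qquad \frac{k}{n^2h^d}=(k/K)^{d/(d+2)}\rho^2r(k).$$
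Lemma 5.1, applied at a scale within a factor two of this value, gives price at most $C\rho^2$.

Conversely, every scale satisfies $h^2\ge\rho^2r(1)$ or $K/m_h\ge\rho^2r(K)$. The logarithmic cap has no effect, because
$$\rho^2r(K)\le n^{2(d-2)/(d+2)^2-2/d}\le\log^{-2}n .$$
So every least-squares loss has price at least $c\rho^2$. ∎

### A.5 Proof of Theorem 5.3

**Step 1: a random walk of candidates.** Let $M=\lceil A/\varepsilon\rceil$. Draw the coordinates of $\theta^0/\varepsilon$ independently from the law $p_i\propto(M-|i|)_+^2$ on $\mathbb Z$. With independent uniform sign vectors $\xi^1,\dots,\xi^L$, put
$$\theta^l=\theta^{l-1}+\varepsilon\xi^l .$$
Then $\|\theta^l\|_\infty\le A+L\varepsilon\le2A\le1/2$, which gives the stated Lipschitz bound. Consecutive candidates $g_{\theta^l}$ are at squared distance $c_*h^2$. Let $\Pi_l(\cdot\mid\theta^l)$ be the conditional law of $\theta^{l-1}$ given $\theta^l$.

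The wide initial law hides the last step. Precisely, $\sigma_j=\mathbb E[\xi_j^l\mid\theta_j^l]$ satisfies
$$\mathbb E\sigma_j^2\le\sum_i\frac{(p_{i-1}-p_{i+1})^2}{2(p_{i-1}+p_{i+1})}\le\sum_i\big(\sqrt{p_{i-1}}-\sqrt{p_{i+1}}\big)^2\le\frac{18}{M^2}\le\frac{18\varepsilon^2}{A^2},\tag{11}$$
with $0/0=0$. The first inequality is Jensen's, after conditioning also on the other increments. For the third, the normalizing constant of $p$ is at least $2M^3/3$. There are at most $3M$ nonzero terms, each at most $4$ before normalization.

**Step 2: adjacent problems nearly agree.** Define two families of laws.

- $\mathbb P_l$ is the law of $(\theta^{l-1},\theta^l,D)$ when $D\sim P(g_{\theta^{l-1}},\xi^l)$. Its marginals on $(\theta^{l-1},D)$ and $(\theta^l,D)$ are $\mathbb P_l^-$ and $\mathbb P_l^+$.
- $\mathbb B_l$ is the law of $(\theta^l,D)$ when $D\sim P(g_{\theta^l},0)$.

Suppose (i) fails for the candidates above. Under $\mathbb P_l$ the earlier candidate is the truth, so
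$$\mathbb P_l\big(\ell(g_{\theta^l})\le\ell(g_{\theta^{l-1}})\big)\le1/(8L).\tag{12}$$

In each comparison below, condition on the covariates and on the coefficient vectors that are retained. These have the same distribution under both laws, and the blocks are conditionally independent. We may therefore bound KL by the sum of the expected blockwise $\chi^2$ divergences.

The block likelihood ratio of $\mathbb P_l^-$ to $\mathbb B_{l-1}$ is the ratio in (4). By (6),
$$\mathrm{KL}(\mathbb P_l^-\|\mathbb B_{l-1})\le C\varepsilon^4n^2/J .$$
By (5), the block ratio of $\mathbb P_l^+$ to $\mathbb B_l$ is within $\varepsilon^2M_j$ of $1+\varepsilon\sigma_jS_j$. Since $\sigma_j$ is independent of the covariates, (6) and (11) give
$$\mathrm{KL}(\mathbb P_l^+\|\mathbb B_l)\le C\varepsilon^4\big(m/A^2+n^2/J\big).$$
Take the constant in (2) small enough. Pinsker's inequality then yields
$$\mathrm{TV}(\mathbb P_l^-,\mathbb B_{l-1})\le\frac1{16L},\qquad \mathrm{TV}(\mathbb P_l^+,\mathbb B_l)\le\frac1{16L}.\tag{13}$$

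We also need to know how much the data reveal about one backward step. Put
$$I_l=\mathbb E_{\mathbb P_l^+}\,\mathrm{KL}\big(\mathbb P_l(\cdot\mid\theta^l,D)\,\|\,\Pi_l(\cdot\mid\theta^l)\big).$$
By the chain rule, $I_l\le\mathrm{KL}(\mathbb P_l\|\Pi_l\otimes\mathbb B_l)$. The block ratio for these two laws is the ratio in (5). Hence $I_l\le C(\varepsilon^2m+\varepsilon^4n^2/J)$, and (2) gives
$$I:=\sum_{l=1}^LI_l\le C(1+Lmh^2).\tag{14}$$

**Step 3: placing the chain on one dataset.** Draw $(\vartheta^L,D)\sim\mathbb B_L$ and declare the process *alive*. For $l=L,\dots,1$, proceed as follows.

1. Let $\alpha_l$ be the sub-probability law of $(\vartheta^l,D)$ on the event that the process is alive. A live process survives with probability $d(\alpha_l\wedge\mathbb P_l^+)/d\alpha_l$, evaluated at $(\vartheta^l,D)$. Otherwise it is dead from then on.
2. If it is alive, draw $\vartheta^{l-1}$ from $\mathbb P_l(\cdot\mid\vartheta^l,D)$. If it is dead, draw $\vartheta^{l-1}$ from $\Pi_l(\cdot\mid\vartheta^l)$.

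On survival through stage $l$, the sub-probability law of $(\vartheta^{l-1},\vartheta^l,D)$ is bounded above by $\mathbb P_l$. In particular $\alpha_{l-1}\le\mathbb P_l^-$.

The probability of dying at stage $l$ is the mass of $(\alpha_l-\mathbb P_l^+)_+$. We have $\alpha_L=\mathbb B_L$, and $\alpha_l\le\mathbb P_{l+1}^-$ for $l<L$. So (13) bounds this mass by $1/(8L)$.

By (12), the probability of surviving stage $l$ with $\ell(g_{\vartheta^l})\le\ell(g_{\vartheta^{l-1}})$ is also at most $1/(8L)$. A union bound and transitivity give
$$P\big(\ell(g_{\vartheta^0})<\ell(g_{\vartheta^L})\big)\ge3/4.\tag{15}$$

Now consider a *reference process* with the same initial law and the same survival functions, which always draws from $\Pi_l$. The two processes differ only in the draws made while alive. At those draws, the law of $(\vartheta^l,D)$ in the first process is bounded above by $\mathbb P_l^+$. The chain rule therefore bounds the KL divergence from the first process to the reference process by $I$.

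The reversed walk is Markov. In the reference process, the law of $\vartheta^0$ given $(\vartheta^L,D)$ is thus the law of $\theta^0$ given $\theta^L=\vartheta^L$. Call this law $\Pi(\cdot\mid\vartheta^L)$. It does not depend on $D$.

**Step 4: a model that closes the cycle.** Define
$$q(\theta,D)=\Pi\big(\{\theta':\ell(g_{\theta'};D)<\ell(g_\theta;D)\}\mid\theta\big),\qquad u=4(I+1).$$
Consider the event that both $\ell(g_{\vartheta^0})<\ell(g_{\vartheta^L})$ and $q(\vartheta^L,D)<e^{-u}$. It has probability at most $e^{-u}$ in the reference process. By (F2), it has probability at most $1/4$ in the first process. Comparing with (15),
$$\mathbb B_L\big(q(\theta^L,D)\ge e^{-u}\big)\ge1/2.$$

Draw $\theta^L$ and let $\tau=g_{\theta^L}$. Form a model from $\tau$ and the candidates given by $\lceil e^u\rceil$ independent draws from $\Pi(\cdot\mid\theta^L)$. Only then draw $D\sim P(\tau,0)$. With probability at least $(1-e^{-1})/2>0.3$, some candidate has strictly smaller loss than $\tau$.

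It remains to check that all the drawn candidates are far from $\tau$. For each draw, the coordinates of its difference from $\theta^L$ are independent copies of $\varepsilon\Sigma$, where $\Sigma$ is a sum of $L$ fair signs. The Paley–Zygmund inequality gives $P(\Sigma^2\ge L/2)\ge1/12$. By Hoeffding's inequality, at least $J/24$ coordinates satisfy this bound, except with probability $e^{-J/288}$. In that case the candidate's ITE risk is at least $c_*Lh^2/48$.

Since $Lh\le1$ and $m\le J$, (14) gives $u\le C(1+hJ)=o(J)$. A union bound shows that all draws are this far from $\tau$ with probability $1-o(1)$.

With probability at least $1/4$, every minimizer therefore has ITE risk at least $c_*Lh^2/48$. By (14), the model has at most $2^{C(1+Lmh^2)}$ elements. This proves (ii). ∎

### A.6 Proof of Theorem 5.4

**(a)** Fix $k\le K$ and a model containing $\tau$, with at most $2^k$ elements. Let $h_*$ be the scale of Algorithm 1 that lies in $(b_k/2,b_k]$. All minimizers $\hat g$ have the same vector, which is lexicographically at most that of $\tau$. Recall $V_h$ from A.3.

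Suppose first that the two vectors agree at every $h>h_*$. Then $\ell_{h_*}(\hat g)-\ell_{h_*}(\tau)\le\Lambda h_*^2$, so
$$c_1\|\hat g-\tau\|^2\le V_{h_*}+\Lambda h_*^2 .$$

Otherwise they first differ at some $h>h_*$. Then $\ell_h(\hat g)<\ell_h(\tau)$, so $c_1\|\hat g-\tau\|^2\le V_h$. We also have $\ell_h(\hat g)\ge\ell_h(\tau)-V_h$. Hence a rounding boundary lies in $[\ell_h(\tau)-V_h,\ell_h(\tau)]$. The offset $o_h$ is independent of this interval, so that event has conditional probability at most $V_h/(\Lambda h^2)$.

Summing over the cases and applying (7),
$$R_\ell(k)\le C\Big(\Lambda h_*^2+\frac{k}{m_{h_*}}\Big)+C\sum_{h>h_*}\Big(\frac{h^2}{\Lambda}+\frac{k^2}{m_h^2\Lambda h^2}\Big).$$
By (1), the first term is at most $C\rho r(k)$. Both series are geometric. The first is at most $Cb_K^2/\Lambda=C\rho r(1)$. The second is at most $C(\rho r(k))^2/(\Lambda b_k^2)=C\rho r(k)$. This proves (a).

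**(b)** For bounded $K$, the claim follows from Lemma 5.1. Otherwise take a scale $h\in[b_K/2,b_K]$ and $L=\lfloor\kappa\Lambda\rfloor$. Here $\kappa$ is a small constant, and $K$ is large enough that $\kappa\Lambda\ge2$. By (1),
$$m_hh^2\asymp K/\Lambda\ge1,\qquad Lm_hh^2\le\kappa K,\qquad Lh^2\sqrt{m_h}\le\kappa\sqrt{K\rho r(K)}.\tag{16}$$
The first relation also gives $Lh\le CLh^2\sqrt{m_h}$.

Choose $H=h$ and $A=1/4$, so that $nH^{d/2}=\sqrt{m_h}$. We have
$$K\rho r(K)=K^{(d^2+7d+8)/(d+2)^2}n^{-4/(d+2)}\le K^{(d+5)/(d+2)}n^{-4/(d+2)}\le1 .$$
So (2) holds for small $\kappa$. Also $K\ge C(1+Lm_hh^2)$ for small $\kappa$ and large $K$. Theorem 5.3 and (1) now give
$$R_\ell(1)\ge\frac{c_*h^2}{8L}\ge c\rho r(1)\qquad\text{or}\qquad R_\ell(K)\ge cLh^2\ge c\rho r(K).$$
In either case $\mathrm{Price}_K(\ell)\ge c\rho$.

**(c)** Keep $h$ and $L$. The assumption on $K$ gives $Kh_0\le n^{-1/d}$. Choose a scale $H\in[Kh_0/2,Kh_0]$ and put $A=H/4$. Then $h\le H$ for large $K$, and all candidates in Theorem 5.3 are 1-Lipschitz.

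Since $\rho r(K)\le Kh_0^2$, (16) gives $Lh^2\sqrt{m_h}\le8\kappa A$, and hence $Lh\le C\kappa A$. Using $nh_0^{(d+2)/2}=1$, we also get
$$Lh^2\,nH^{d/2}\le\kappa K^{(d+2)/2}h_0\le\kappa .$$
Thus (2) holds for small $\kappa$, and we conclude as in (b). ∎

### A.7 Proof of Corollary 5.5

Since $h\ge h_0$, we have $m_hh^2\ge1$. Take $H=h$, $A=1/4$ and $L=\lfloor\kappa k/(m_hh^2)\rfloor$, with $\kappa$ a small constant. In the stated range of $k$, with $C$ large enough,
$$L\ge\frac{\kappa k}{2m_hh^2}\ge1,\qquad Lh\le Lh^2\sqrt{m_h}\le\kappa,\qquad 8L\le n .$$
So (2) holds, and the hypothesis excludes alternative (i) of Theorem 5.3. Since $Lm_hh^2\le\kappa k$, alternative (ii) applies at this $k$. It gives $R_\ell(k)\ge ck/m_h$, and $k/m_h\ge h^2$ in this range. ∎

## B. Limitations

1. For $d\ge4$ and $n^{4/(d+5)}<K\le n^{1-2/d}$, we do not determine the optimal price over all losses. The staircase upper bound still holds. So does the lower bound obtained at $K=\lfloor n^{4/(d+5)}\rfloor$, because the price is nondecreasing in $K$.
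2. The results concern worst-case risk over finite models that contain the truth, with uniform covariates. The hard instances use a rapidly varying propensity. Smoothness assumptions on the propensity could change the exponents.
3. The staircase loss is discontinuous. It can be evaluated directly on a list of candidates, but it is not suited to gradient training.
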